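\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ROC}{\mathrm{ROC}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\rsup}{\widehat{\ROC}}
\newcommand{\asup}{\widehat{\AUC}}
\newcommand{\rsafe}{\widetilde{\ROC}}
\newcommand{\asafe}{\widetilde{\AUC}}

\title{\bf safeROC: Efficient Semi-Supervised Estimation of the ROC Curve and AUC with No Finite-Sample Loss of Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Keywords:} Semi-supervised inference; ROC analysis; Mann--Whitney statistic; Admissibility

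\section*{ABSTRACT}

\noindent\textbf{Objective:}
Semi-supervised receiver operating characteristic (ROC) analysis is recommended on the ground that unlabeled records can only help. Existing guarantees of this kind are asymptotic, and common semi-supervised estimators of a mean can do harm in finite samples. We ask whether the guarantee can be made exact without giving up efficiency.

\noindent\textbf{Materials and methods:}
We construct an estimator, safeROC, by subtracting two mean-zero corrections from the empirical ROC curve. One uses a single unlabeled score and yields a small but certain reduction in variance. The other learns the efficient adjustment, at a risk which that reduction always covers.

\noindent\textbf{Results:}
For every cohort with distinct scores and all labeled and unlabeled sample sizes, safeROC has the same expectation as supervised analysis, no larger integrated variance for the curve, and no larger variance for the area under it (AUC). It satisfies a finite-sample oracle inequality and attains the semi-supervised efficiency bound. With at least twelve labels, one unlabeled score makes the Mann--Whitney statistic inadmissible. In contrast, for sensitivity, specificity and predictive values at a fixed threshold, the only estimator that is never worse than the supervised one is the supervised one itself.

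\noindent\textbf{Discussion:}
The finite-sample guarantees require no smoothness, calibration or minimum prevalence. The constants in the construction are conservative.

\noindent\textbf{Conclusion:}
Exact safety and full efficiency are compatible for the AUC and the ROC curve, and incompatible for accuracy measures at a fixed threshold.

\section*{BACKGROUND AND SIGNIFICANCE}

A phenotyping algorithm (PA) gives each patient in an electronic health record system a score for having a disease. Scores cost almost nothing, whereas measuring their accuracy requires labels from chart review. The typical dataset therefore has a few labeled records and many unlabeled ones. Supervised ROC analysis (supROC) discards the latter and reports the empirical ROC curve and its area, the Mann--Whitney statistic. Without unlabeled records this is hard to fault. In the classical two-sample model, the Mann--Whitney statistic is the minimum variance unbiased estimator of the AUC \cite{lehmann}, and it is admissible \cite{yu}.

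Gronsbell and Cai \cite{gronsbell} showed that imputing the missing labels reduces the asymptotic variance of ROC estimates. Gao et al.\ \cite{gao} developed this idea into ssROC for weakly supervised PAs. They proved that ssROC is asymptotically at least as precise as supROC, even for an uninformative score, and reported gains in simulations with as few as 75 labels. Related guarantees hold for means \cite{zhang}, for prediction-powered inference \cite{ppi}, and for U-statistics, including degenerate ones \cite{kim}. General efficiency bounds are given in \cite{xu}. Recent work treats prediction-powered estimation of the AUC \cite{zou}, ROC inference under covariate shift \cite{shi}, and the Mann--Whitney probability under censoring \cite{xutan}.

The guarantees of no harm in this literature are limits as the number of labels grows. Mani et al.\ \cite{mani} showed that the distinction matters. They calculated the exact variance of a tuned prediction-powered estimator of a mean and found that it loses to the sample mean when the predictions are weak. The cause appears to be general. An efficient method must learn from the labels how to use the unlabeled data, and when there is nothing to learn, the attempt adds noise. The same difficulty arises in ROC analysis, because the first-order gain for the ROC curve vanishes when the score is independent of the label \cite{gao}.

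We show that the difficulty can be overcome for the AUC and for the curve as a whole. The reason is that the Mann--Whitney statistic admits a small improvement that requires no learning. To our knowledge, it was not previously known that unlabeled scores permit any uniform finite-sample improvement on this statistic, efficient or otherwise.

\section*{OBJECTIVE}

This paper has three aims.
\begin{enumerate}
\item Construct an estimator of the ROC curve and AUC that is never less precise than supROC, for any distribution of continuous scores and any sample sizes.
\item Prove that the same estimator is efficient, and bound the cost of its safety in finite samples.
\item Show that no such estimator exists for the usual accuracy measures at a fixed threshold.
\end{enumerate}

\section*{MATERIALS AND METHODS}

\subsection*{Data structure \& notation}

A record is a pair $Z=(S,Y)$, where $S$ is the PA score and $Y$ is 1 for a case and 0 for a control. There are $M=n+N$ records $Z_1,\dots,Z_M$. All scores are observed, but only the first $n$ labels. We use two sampling models.

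\begin{assumption}[Cohort model]\label{a:cohort}
The cohort is an arbitrary fixed set of $M$ records with distinct scores, and $Z_1,\dots,Z_M$ is a uniformly random ordering of it.
\end{assumption}

\begin{assumption}[Population model]\label{a:pop}
The records are independent draws from a law $P^*$ under which $S$ has a continuous distribution function and $\mu=P^*(Y=1)\in(0,1)$.
\end{assumption}

Apart from excluding ties, Assumption \ref{a:cohort} says only that charts are selected at random. The scores may come from any PA trained before that selection, including one trained on the whole cohort. Assumption \ref{a:pop} reduces to Assumption \ref{a:cohort} on conditioning on the unordered set of records.

We write $P$ for the uniform distribution on the cohort, $Q_k$ for the uniform distribution on $Z_1,\dots,Z_k$, and $Qf=\int f\,dQ$. For a law $Q$, let $\mu_Q=Q(Y=1)$ and $p_Q=\min(\mu_Q,1-\mu_Q)$, and let $Q^{(y)}$ be the law of $S$ given $Y=y$. Put $p=p_P$.

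A set of records is \emph{interlaced} if it contains thirteen records whose labels, in order of score, read
\[
*\;*\;*\;\;a\;\;(1-a)\;\;*\;*\;*\;\;a'\;\;(1-a')\;\;*\;*\;*
\]
for some $a,a'\in\{0,1\}$, where each $*$ is arbitrary. This is a weak condition. If it fails, deleting at most thirteen records leaves the classes perfectly separated by the score (Lemma \ref{l:sep}). Under Assumption \ref{a:cohort}, define
\[
q=\Pr\big(\{Z_1,\dots,Z_{n+1}\}\text{ is interlaced}\big).
\]
Thus $q>0$ exactly when $n\ge12$ and the cohort is interlaced.

\subsection*{Supervised ROC analysis}

For a law $Q$ with $p_Q>0$, put $\FPR_Q(s)=Q^{(0)}(S>s)$, $\TPR_Q(s)=Q^{(1)}(S>s)$, and
\[
\ROC_Q(u)=Q^{(1)}\{\FPR_Q(S)\le u\},\qquad \AUC_Q=\int_0^1\ROC_Q(u)\,du .
\]
If a class is absent, set $\ROC_Q(u)=u$. We omit the subscript when $Q=P^*$. The supROC estimators are $\rsup=\ROC_{Q_n}$ and $\asup=\AUC_{Q_n}$. The latter is the fraction of labeled case--control pairs in which the case has the higher score.

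\subsection*{safeROC: Semi-supervised ROC analysis with an exact guarantee}

safeROC has two steps. Their formulas are in Supplementary Section \ref{s:impl}.

\begin{description}
\item[Step 1.] Use the rank of one unlabeled score among the labeled scores to form a correction $H$ to the AUC.
\item[Step 2.] Divide the cohort by score into $J$ bins of nearly equal size. Let $e_0=1$ and $e_\ell(u)=\sqrt2\cos(\pi\ell u)$ for $\ell\ge1$. For each $\ell<L$, pass through the labeled records in order, estimate from the earlier labels how each bin influences $\int e_\ell\,\rsup$, and use that estimate as a control variate for the next record whenever it exceeds a noise threshold. Call the accumulated correction $\Gamma_\ell$.
\end{description}
The estimators are
\begin{equation}\label{e:def}
\rsafe(u)=\rsup(u)-\frac Hn-\Big(1-\frac1n\Big)\sum_{\ell=0}^{L-1}\Big(1-\frac{\ell}{L}\Big)\Gamma_\ell\,e_\ell(u),
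\qquad \asafe=\int_0^1\rsafe(u)\,du .
\end{equation}

Step 1 examines triples of records that are adjacent in score. If the unlabeled record lies in such a triple, its label is guessed on the supposition that the triple does not read $010$ or $101$. This is Ebert's strategy for the three-player hat problem \cite{ebert}. When the supposition holds, the guesses are correct and yield a variance reduction. When it fails, a second contrast yields a larger one. Hence there is a gain for every labeling of the triples.

Step 2 combines established tools: ordered estimators for sampling without replacement \cite{raj}, control variates fitted to past labels \cite{zrnic}, and hard thresholding \cite{donoho}. As in online learning \cite{evendar}, a logarithmic safety margin makes the possible loss against a baseline extremely small. Here we need more, because the gain from Step 1 tends to zero as the classes become separated. We show that the possible loss from Step 2 tends to zero at least as fast.

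\section*{RESULTS}

Step 2 involves a threshold constant $\kappa$. Throughout, $\kappa$ is a sufficiently large absolute constant, and $1\le J,L\le n$. Proofs are in Supplementary Section \ref{s:theory}.

\subsection*{Exact comparison with supROC}

\begin{theorem}\label{t:dom}
Under Assumption \ref{a:cohort}, the following hold for every cohort and all $n,N\ge1$.
\begin{enumerate}
\item[(a)] $\E\,\rsafe(u)=\E\,\rsup(u)$ for all $u$. Given that both classes occur among the labels, $\asafe$ is unbiased for $\AUC_P$.
\item[(b)] The variances satisfy
\begin{align*}
\Var(\asafe)&\le\Var(\asup)-q\,n^{-14},\\
\int_0^1\Var\{\rsafe(u)\}\,du&\le\int_0^1\Var\{\rsup(u)\}\,du-q\,n^{-14}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:inad}
Under Assumption \ref{a:pop}, for every $P^*$ and all $n,N\ge1$,
\[
\E(\asafe-\AUC)^2\le\E(\asup-\AUC)^2,\qquad
\E\!\int_0^1(\rsafe-\ROC)^2\le\E\!\int_0^1(\rsup-\ROC)^2 .
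\]
Both inequalities are strict if $n\ge12$ and $0<\AUC<1$. In particular, for $n\ge12$ a single unlabeled score makes the Mann--Whitney statistic and the empirical ROC curve inadmissible.
\end{corollary}

The margin $qn^{-14}$ is what we can guarantee for every cohort with only one unlabeled score. The next two results describe the much larger gain available from many.

\subsection*{Efficiency}

We first compare safeROC with an oracle that sees all $M$ labels and uses them to choose the best control variate on the bins.

\begin{theorem}\label{t:oracle}
Under Assumption \ref{a:cohort}, if $N\ge n\ge12$ and $p>0$, then
\[
\Var(\asafe)\le\min_f\Var\big(\asup-Q_nf+Pf\big)+\frac{C\,J\log^2n}{n^2p^4},
\]
where $f$ ranges over all functions that are constant on each bin and $C$ is an absolute constant.
\end{theorem}

The oracle variance is ordinarily of order $1/n$. At a fixed prevalence, learning the adjustment and guaranteeing safety then cost, together, the equivalent of $O(J\log^2n)$ of the $n$ labels.

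In the population model, the influence functions of supROC for $\AUC$ and for $\ROC(u_0)$ are, respectively,
\begin{align}
\phi(s,y)&=\frac{y}{\mu}\{1-\FPR(s)-\AUC\}+\frac{1-y}{1-\mu}\{\TPR(s)-\AUC\},\label{e:ifauc}\\
\phi(s,y)&=\frac{y}{\mu}\{I_0(s)-\ROC(u_0)\}-\frac{1-y}{1-\mu}\ROC'(u_0)\{I_0(s)-u_0\},\label{e:ifroc}
\end{align}
where $I_0(s)=I\{\FPR(s)\le u_0\}$ \cite{delong,hsieh}.

\begin{theorem}\label{t:eff}
Under Assumption \ref{a:pop}, let $n\to\infty$ with $N\ge n$, $J=\lfloor n^{1/3}\rfloor$ and $L=\lceil\log n\rceil$. Let $\theta$ be either $\AUC$, or $\ROC(u_0)$ for a point $u_0\in(0,1)$ near which $\ROC$ is continuously differentiable. Let $\widetilde\theta$ be its safeROC estimator, let $\phi$ be given by \eqref{e:ifauc} or \eqref{e:ifroc}, and put $h(S)=\E\{\phi(Z)\mid S\}$. Then
\[
\widetilde\theta-\theta=\frac1n\sum_{i=1}^n\{\phi(Z_i)-h(S_i)\}+\frac1M\sum_{i=1}^Mh(S_i)+o_p(n^{-1/2}).
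\]
Consequently, if $n/M\to\rho$, then $n^{1/2}(\widetilde\theta-\theta)$ is asymptotically normal with mean zero and variance $\E\,\Var\{\phi(Z)\mid S\}+\rho\,\Var\{h(S)\}$.
\end{theorem}

This variance is the semi-supervised efficiency bound \cite{xu}. When $n/N\to0$, the expansion for $\ROC(u_0)$ is the one obtained for ssROC in Theorem 1 of \cite{gao}. Thus safeROC retains the whole first-order gain of ssROC. For the AUC, no condition on $m(s)=P^*(Y=1\mid S=s)$ is needed.

\subsection*{Accuracy at a fixed threshold}

Fix a threshold $c$. The predictive values are $\mathrm{PPV}(c)=P^*(Y=1\mid S>c)$ and $\mathrm{NPV}(c)=P^*(Y=0\mid S\le c)$. The supervised estimators of these, of $\TPR(c)$ and $\FPR(c)$, and of $\mu$ are sample proportions. We set a proportion to $1/2$ if its denominator is zero.

\begin{theorem}\label{t:no}
Fix $n$, $N$, and a continuous distribution function $F$ with $0<F(c)<1$. Let $\theta$ be any of these five parameters and $\widehat\theta$ its supervised estimator. Let $\widetilde\theta$ be any estimator, possibly biased, randomized, or dependent on $F$. Suppose that
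\[
\E(\widetilde\theta-\theta)^2\le\E(\widehat\theta-\theta)^2
\]
for every $P^*$ in Assumption \ref{a:pop} with score distribution $F$. Then $\widetilde\theta=\widehat\theta$ almost surely under every such $P^*$.
\end{theorem}

\section*{DISCUSSION}

Whether unlabeled records can be used without risk depends on the parameter. For a proportion, Theorem \ref{t:no} shows that the kind of loss found by Mani et al.\ \cite{mani} is shared by every procedure that departs from the supervised one. For the AUC and the ROC curve, Theorems \ref{t:dom}--\ref{t:eff} remove the loss and keep the gain. First-order theory does not distinguish the two situations. There is a precedent in Brown's ancillarity paradox \cite{brown}, where an estimator of a regression intercept that is admissible for fixed covariates becomes inadmissible for random covariates with a known distribution. The present improvement needs no parametric model and holds cohort by cohort.

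Some modifications are immediate. Averaging safeROC over the orderings of the labeled and of the unlabeled records removes its dependence on order, and preserves Theorems \ref{t:dom} and \ref{t:oracle} by Jensen's inequality. Those two theorems also hold for any partition of the cohort into nearly equal bins made before chart selection, for example by a second PA. Finally, truncating $\asafe$ to $[0,1]$, or projecting $\rsafe$ in $L^2$ onto the nondecreasing $[0,1]$-valued functions, preserves Corollary \ref{c:inad}, although it can change the expectation.

There are three limitations. First, the constants are not optimized. At the label counts in \cite{gao}, Step 2 would stay inactive and safeROC would be practically identical to supROC. Our results establish what is possible, and we do not claim a practical advantage over ssROC at such sizes. Second, the exact guarantee for the curve concerns integrated error. At a single fixed FPR we prove efficiency, and we do not know whether exact dominance can accompany it. Third, we assume random chart selection and distinct scores. Ties can be broken at random, but the comparison is then with supROC after the same tie-breaking.

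\section*{CONCLUSION}

There is a semi-supervised estimator of the ROC curve and AUC that adds no bias to supervised analysis, never increases its error under the stated squared losses, and is asymptotically efficient. No estimator has the corresponding safety property for sensitivity, specificity or predictive values at a fixed threshold unless it coincides with the supervised one.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Implementation Details of safeROC}\label{s:impl}

\subsection{Step 1: the correction from one unlabeled score}

If $n<12$, set $H=0$. Otherwise sort $Z_1,\dots,Z_{n+1}$ by increasing score and let $y_1,\dots,y_{n+1}$ be the sorted labels. Let $j^*$ be the position of $Z_{n+1}$, so that $y_{j^*}$ is the only unobserved one.

For $t\in\{6,\dots,n-6\}$, consider the three triples of positions
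\[
\{1,2,3\},\qquad\{t,t+1,t+2\},\qquad\{n-1,n,n+1\}.
\]
Call $t$ \emph{open} if both labels occur strictly between the first and second triples, and both occur strictly between the second and third. Some $t$ is open exactly when the $n+1$ records are interlaced. Indeed, given the thirteen-record pattern, one may take $t$ to be the position of its sixth record.

Call a triple \emph{alternating} if its labels read $010$ or $101$. For a position $j$ in a triple, define the guess
\[
\gamma_j=\begin{cases}
+1&\text{if writing $0$ at position $j$ would make its triple alternating,}\\
-1&\text{if writing $1$ at position $j$ would make its triple alternating,}\\
0&\text{otherwise.}
\end{cases}
\]
We use two contrasts. The first is
\[
v_j=\sum_{i}\operatorname{sign}(i-j)\,\gamma_j\,I(\gamma_i=\gamma_j),
\]
where $i$ runs over the six positions in the other two triples. The second is defined on each triple $\{a,a+1,a+2\}$ by
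\[
r_a=y_{a+2}-y_{a+1},\qquad r_{a+1}=y_a-y_{a+2},\qquad r_{a+2}=y_{a+1}-y_a .
\]
Put $x^t_j=v_j+7n^2r_j$ if $t$ is open and $j$ is in one of its three triples, and $x^t_j=0$ otherwise. The number $x_j^t$ does not depend on $y_j$. Therefore
\[
H=\frac{1}{n-11}\sum_{t=6}^{n-6}\frac{x^t_{j^*}}{144\,n^6}
\]
can be computed from the observed data.

\subsection{Step 2: the learned correction}

If $n<12$ or $N<n$, set every $\Gamma_\ell=0$. Otherwise split the cohort into $J$ bins of consecutive scores whose sizes differ by at most one. Each bin $b$ has $1/(2J)\le P(b)\le2/J$. We write $1_b$ for its indicator.

Let $w$ be a continuously differentiable weight on $[0,1]$ with $\|w\|_\infty+\|w'\|_\infty\le B$. Put $W(x)=\int_x^1w$ and $\theta_w(Q)=\int_0^1w\,\ROC_Q$. When $p_Q>0$, we have $\theta_w(Q)=Q^{(1)}W\{\FPR_Q(S)\}$, and we define the influence function
\begin{align*}
\phi_{w,Q}(s,1)&=\frac{W\{\FPR_Q(s)\}-\theta_w(Q)}{\mu_Q},\\
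\phi_{w,Q}(s,0)&=-\frac1{1-\mu_Q}\int w\{\FPR_Q(x)\}\{I(s>x)-\FPR_Q(x)\}\,dQ^{(1)}(x).
\end{align*}
We write $\phi_Q$ when $w$ is fixed.

For $0\le k<n$, let $U_k$ be the uniform distribution on the records other than $Z_1,\dots,Z_k$, and let $\|f\|_k$ be the \emph{standard deviation} of $f$ under $U_k$. Put $c_k=N/(M-k-1)\le1$. For $k\ge1$, let $p_k=p_{Q_k}$ and $\eta_k=(J\log n/k)^{1/2}$. When $p_k>0$, let
\[
\widehat g_k=\sum_b\frac{Q_k(\phi_{Q_k}1_b)}{P(b)}\,1_b,\qquad
\varepsilon_k=\frac{\kappa B\eta_k}{p_k^2}.
\]
Call $k\ge1$ \emph{active} if $p_k\ge\kappa\eta_k$ and $\|\widehat g_k\|_k\ge\varepsilon_k$. Set $g_k=\widehat g_k$ for active $k$, and $g_k=0$ for all other $k$, including $k=0$. The correction is
\begin{equation}\label{e:gamma}
\Gamma=\frac1n\sum_{k=0}^{n-1}c_k\{g_k(Z_{k+1})-U_kg_k\}.
\end{equation}
Since $\widehat g_k$ is a function of the score alone, computing $\Gamma$ requires no unobserved label. In \eqref{e:def}, $\Gamma_\ell$ is this correction with $w=e_\ell$ and $B=B_\ell=5(\ell+1)$.

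\section{Theoretical Properties of safeROC and supROC}\label{s:theory}

We work under Assumption \ref{a:cohort} unless stated otherwise, and identify a finite set of records with the uniform distribution on it. The letters $C,C_0$ denote absolute constants. Through Lemma \ref{l:active} they do not depend on $\kappa$. We then fix $\kappa$, and later constants may depend on it.

\subsection{Proofs of Theorems \ref{t:dom} and \ref{t:oracle}}

\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{Key Steps}
\begin{description}
\item[Step A.] Show that $H$ lowers the variance by at least $qn^{-12}$.
\item[Step B.] Express the effect of $\Gamma$ as a sum of martingale terms.
\item[Step C.] Show that a term can be harmful only when the sample is unrepresentative and contains two disjoint interlaced sets.
\item[Step D.] Deduce that the total harm is a much smaller multiple of $q$.
\end{description}}}
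\end{center}

\subsubsection*{Step A: A certain gain}

\begin{lemma}\label{l:hat}
$\E H=0$ and $\Var(\asup-H)\le\Var(\asup)-qn^{-12}$.
\end{lemma}

\begin{proof}
We may assume $n\ge12$. Condition on the set $\{Z_1,\dots,Z_{n+1}\}$. The labels $y_j$ are then fixed and $j^*$ is uniform on $\{1,\dots,n+1\}$. Let $T_j\in[0,1]$ be the empirical AUC after deleting position $j$, so that $\asup=T_{j^*}$.

Fix an open $t$. The $r_j$ sum to zero on each triple, and $\sum_jv_j=0$ by antisymmetry. Hence $\sum_jx_j^t=0$. We claim that
\begin{equation}\label{e:claim}
\sum_jx_j^tT_j\ge4/n^2 .
\end{equation}
Suppose that $j<i$ and $y_j=y_i=y$. Deleting either record leaves the same class counts $n_0,n_1\ge1$, with $n_0n_1\le n^2/4$. Counting concordant pairs gives
\begin{equation}\label{e:swap}
(2y-1)(T_j-T_i)=\frac{\#\{l:j<l<i,\ y_l=1-y\}}{n_0n_1}.
\end{equation}
This quantity is nonnegative, and is at least $4/n^2$ if it is nonzero.

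Consider $\sum r_jT_j$ over one triple. For the patterns $000$ and $111$, the vector $r$ is zero. For $001$, $110$, $011$ and $100$, it has opposite entries on two adjacent equal labels and is zero at the third position, so the sum vanishes by \eqref{e:swap}. For $010$ it is $(-1,0,1)$, and for $101$ it is $(1,0,-1)$. In these two alternating cases, the sum is at least $4/n^2$ by \eqref{e:swap}.

For the other contrast,
\begin{equation}\label{e:pairs}
\sum_jv_jT_j=\sum_{j<i}\gamma_jI(\gamma_i=\gamma_j)(T_j-T_i),
\end{equation}
where the sum has 27 terms, one for each pair of positions in different triples. It is therefore at least $-27$. If some triple is alternating, it follows that $\sum_jx_j^tT_j\ge28-27\ge4/n^2$.

Suppose instead that no triple is alternating. The words $010$ and $101$ differ in all three places, so every other word is at Hamming distance one from exactly one of them. Each triple thus has exactly one position with $\gamma_j\ne0$, and at that position $\gamma_j=2y_j-1$. By \eqref{e:swap}, all terms in \eqref{e:pairs} are nonnegative. Two of the three selected positions carry the same label, and the opposite label occurs between them because $t$ is open. Their term is at least $4/n^2$. This proves \eqref{e:claim}.

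At most nine of the $x_j^t$ are nonzero, and $|x_j^t|\le7n^2+6\le8n^2$. With $\lambda=1/(144n^6)$,
\[
\sum_j\{(T_j-\lambda x^t_j)^2-T_j^2\}\le-\frac{8\lambda}{n^2}+576\lambda^2n^4=-\frac1{36n^8}.
\]
For $t$ not open, $x^t=0$. Thus $H$ has conditional mean zero, and it vanishes unless the set is interlaced. If the set is interlaced, convexity shows that subtracting $H$ lowers the conditional second moment of $\asup$ by at least $\{36n^8(n+1)(n-11)\}^{-1}\ge n^{-12}$. Take expectations.
\end{proof}

\subsubsection*{Step B: Variance decomposition}

In Steps B and C and in Proposition \ref{p:main}, assume $N\ge n\ge12$ and $p>0$. Fix $w$ and $B$, and put $T=\theta_w(Q_n)$. Define
\[
d(Q,Q')=\sup_{y,\mathcal I}\big|Q(S\in\mathcal I,Y=y)-Q'(S\in\mathcal I,Y=y)\big|,
\]
where $\mathcal I$ ranges over intervals. Call a set of records \emph{separated} if its labels, in order of score, change at most once.

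\begin{lemma}\label{l:if}
Let $Q$ and $Q'$ give positive mass to both classes.
\begin{enumerate}
\item[(a)] $\|\phi_Q\|_\infty\le B/p_Q$. If $Q$ is a separated finite set, then $\phi_Q$ vanishes on that set.
\item[(b)] $\|\phi_Q-\phi_{Q'}\|_\infty\le CB\,d(Q,Q')/\min(p_Q,p_{Q'})^2$.
\item[(c)] Let $A$ be a set of $n-1$ records whose smaller class has $a$ members, and let $z$ be another record. Then $|\theta_w(A\cup z)-\theta_w(A)|\le B/(a+1)$. If $a\ge1$, then also
\[
\big|n\{\theta_w(A\cup z)-\theta_w(A)\}-\phi_A(z)\big|\le CBn/a^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bound follows from the definition, because $W$ has oscillation at most $B$. If $Q$ is separated, $\FPR_Q$ is 0 at all cases or 1 at all cases, and $I(s>x)=\FPR_Q(x)$ for every control score $s$ and case score $x$. Both formulas for $\phi_Q$ then give zero.

(b) Write $\delta=d(Q,Q')$ and $p_*=\min(p_Q,p_{Q'})$. The laws $Q^{(y)}$ and $Q'^{(y)}$ differ by at most $2\delta/p_*$ on every interval. Hence $\|\FPR_Q-\FPR_{Q'}\|_\infty\le2\delta/p_*$, and the integrals under $Q^{(1)}$ and $Q'^{(1)}$ of a function of total variation $V$ differ by at most $2V\delta/p_*$. The two functions
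\[
x\mapsto W\{\FPR_Q(x)\},\qquad x\mapsto w\{\FPR_Q(x)\}\{I(s>x)-\FPR_Q(x)\}
\]
are bounded by $B$ and have total variation at most $CB$. They change uniformly by at most $CB\delta/p_*$ when $Q'$ replaces $Q$. The reciprocals of the class probabilities change by at most $\delta/p_*^2$. These bounds give (b).

(c) If $a=0$, use that ROC curves take values in $[0,1]$. Otherwise let $a_0,a_1$ be the class counts of $A$. Adding a case with score $s$ changes $\theta_w$ by exactly $[W\{\FPR_A(s)\}-\theta_w(A)]/(a_1+1)$. Adding a control changes $\FPR_A(x)$ by $\{I(s>x)-\FPR_A(x)\}/(a_0+1)$. Since $W$ is $B$-Lipschitz, the first bound follows. For the second, expand $W$ to first order, with remainder at most $B/(a_0+1)^2$, and use $|n/(a_y+1)-(n-1)/a_y|\le n/a_y^2$.
\end{proof}

Let $\mathcal F_k=\sigma(Z_1,\dots,Z_k)$. Define the $\mathcal F_k$-measurable function $\psi_k$ on the remaining records by
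\[
\E(T\mid\mathcal F_{k+1})-\E(T\mid\mathcal F_k)=\frac{c_k}{n}\psi_k(Z_{k+1}).
\]

\begin{lemma}\label{l:mart}
For distinct remaining records $z,z'$,
\begin{equation}\label{e:psi}
\psi_k(z)-\psi_k(z')=n\,\E\{\theta_w(A\cup z)-\theta_w(A\cup z')\mid\mathcal F_k\},
\end{equation}
where $A$ consists of $Z_1,\dots,Z_k$ and a simple random sample of size $n-k-1$ from the remaining records other than $z,z'$. Moreover, $\|\psi_k\|_k\le nB$ and $\E\|\psi_k\|_k^2\le8B^2/p^2$.
\end{lemma}

We use Hoeffding's comparison theorem \cite[Theorem 4]{hoeffding}: the expectation of a continuous convex function of a sample sum is no larger under sampling without replacement than under sampling with replacement. In particular, the inequalities of Hoeffding and Bernstein apply to simple random samples.

\begin{proof}
Given $\mathcal F_k$ and $Z_{k+1}=z$, the record $z'$ stays unlabeled with probability $c_k$. In that event the labeled set is distributed as $A\cup z$. In the complementary event it contains both $z$ and $z'$, and its law is symmetric in them. Subtracting the same statement with $z,z'$ interchanged proves \eqref{e:psi}.

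By Lemma \ref{l:if}(c), $\psi_k$ has oscillation at most $2nB$, so $\|\psi_k\|_k\le nB$. Also, $\|\psi_k\|_k^2$ is at most half the average of $\{\psi_k(z)-\psi_k(z')\}^2$ over distinct pairs. After averaging over the pair and over $\mathcal F_k$, the set $A$ is a simple random sample of size $n-1$ from the cohort. Jensen's inequality gives $\E\|\psi_k\|_k^2\le2n^2B^2\sum_y\E(a_y+1)^{-2}$, where $a_y$ are its class counts. For a binomial variable $X$ with $n-1$ trials and success probability at least $p$,
\[
\E(X+1)^{-2}\le2\,\E\{(X+1)(X+2)\}^{-1}\le2/(np)^2 .
\]
The comparison theorem completes the proof.
\end{proof}

The argument for \eqref{e:psi} applies to any function of the labeled set. For a fixed function $f$ on the cohort it gives
\begin{equation}\label{e:lin}
Q_nf-Pf=\frac1n\sum_{k=0}^{n-1}c_k\{f(Z_{k+1})-U_kf\}.
\end{equation}
Let $\Pi_k$ and $\Pi$ denote averaging within bins under $U_k$ and $P$, respectively. The terms of \eqref{e:gamma} are martingale differences, so $\E\Gamma=0$. Orthogonality of martingale differences and Pythagoras' theorem give
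\begin{equation}\label{e:var}
\Var(T-\Gamma)=\sum_{k=0}^{n-1}\frac{c_k^2}{n^2}\,\E\big\{\|\psi_k-\Pi_k\psi_k\|_k^2+\|\Pi_k\psi_k-g_k\|_k^2\big\}.
\end{equation}
Replacing every $g_k$ by 0 gives $\Var(T)$. By \eqref{e:lin}, replacing every $g_k$ by a fixed $f$ that is constant on bins gives $\Var(T-Q_nf+Pf)$.

\subsubsection*{Step C: When the learned correction can do harm}

If $Q$ is a simple random sample of size $1\le r\le n$ from a finite set $R$, then
\begin{equation}\label{e:ks}
\Pr\{d(Q,R)>C(\log n/r)^{1/2}\}\le n^{-71}.
\end{equation}
To see this, bracket all half-lines, for each label, to within $R$-mass $1/n$ by a family of $O(n)$ half-lines. Apply Hoeffding's inequality to each member, and write an interval as a difference of half-lines.

For $k\ge1$ with $\eta_k\le1$, let $\mathcal E_k$ be the event that $d(Q_k,P)\le C_0\eta_k$ and
\begin{equation}\label{e:bins}
|(Q_k-P)(f1_b)|\le C_0\|f\|_\infty P(b)\,\eta_k\qquad\text{for all bins $b$ and }f\in\{1,\phi_P\}.
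\end{equation}
The variance of $f1_b$ under $P$ is at most $\|f\|_\infty^2P(b)$. Since $P(b)\ge1/(2J)$ and $J\le n$, Bernstein's inequality and \eqref{e:ks} show that, for a suitable $C_0$,
\begin{equation}\label{e:good}
\Pr(\mathcal E_k^c)\le n^{-70}.
\end{equation}
For $k=0$ or $\eta_k>1$, the index $k$ is not active, and we let $\mathcal E_k$ be the whole sample space.

\begin{lemma}\label{l:acc}
Let $\kappa$ be large enough and $k\ge1$. On $\mathcal E_k\cap\{p_k\ge\kappa\eta_k\}$,
\[
\|\widehat g_k-\Pi\phi_P\|_k+\|\Pi_k\psi_k-\Pi\phi_P\|_k\le\varepsilon_k/2 .
\]
\end{lemma}

\begin{proof}
On this event $|p_k-p|\le C_0\eta_k\le C_0p_k/\kappa$. For $\kappa\ge2C_0$ we obtain
\[
p_k/2\le p\le2p_k,\qquad\eta_k\le2p/\kappa,\qquad Q_k(b)\le\tfrac32P(b).
\]
We make three comparisons. First, Lemma \ref{l:if}(a,b) and \eqref{e:bins} give
\[
\|\widehat g_k-\Pi\phi_P\|_\infty\le\tfrac32\|\phi_{Q_k}-\phi_P\|_\infty+C_0\eta_k\|\phi_P\|_\infty\le CB\eta_k/p^2 .
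\]
Second, $P\{(\phi_P-\Pi\phi_P)1_b\}=0$, so on bin $b$
\[
\Pi_k\phi_P-\Pi\phi_P=-\frac{k\,Q_k\{(\phi_P-\Pi\phi_P)1_b\}}{MP(b)-kQ_k(b)} .
\]
The denominator is at least $MP(b)/4$ because $k\le M/2$. By \eqref{e:bins}, the ratio is at most $CB\eta_k/p$ in absolute value.

Third, fix $z,z'$ and take $A$ as in Lemma \ref{l:mart}. Its random part has $n-k-1$ members, drawn from a set $R$ of size $M-k-2\ge n-k-1$. Counting the records removed from the cohort gives $|R|\,d(R,P)\le k\,d(Q_k,P)+2$. By \eqref{e:ks}, with conditional probability at least $1-n^{-71}$,
\[
(n-1)\,d(A,P)\le2k\,d(Q_k,P)+2+C(n\log n)^{1/2}\le Cn\eta_k .
\]
For large $\kappa$ this implies $p_A\ge p/2$. Lemma \ref{l:if}(b,c) and $1/n\le\eta_k$ then give
\[
\big|n\{\theta_w(A\cup z)-\theta_w(A\cup z')\}-\{\phi_P(z)-\phi_P(z')\}\big|\le CB\eta_k/p^2 .
\]
On the exceptional event the left side is at most $2nB+2B/p$. By \eqref{e:psi}, the oscillation of $\psi_k-\phi_P$ on the remaining records is therefore at most $CB\eta_k/p^2$. The same bound follows for $\|\Pi_k\psi_k-\Pi_k\phi_P\|_k$.

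The three bounds sum to at most $CB\eta_k/p_k^2$, which is at most $\varepsilon_k/2$ for large $\kappa$.
\end{proof}

It follows that, for every $k$,
\begin{equation}\label{e:noharm}
\|\Pi_k\psi_k-g_k\|_k\le\|\Pi_k\psi_k\|_k\qquad\text{on }\mathcal E_k .
\end{equation}
For inactive $k$ this is an equality. For active $k$, Lemma \ref{l:acc} shows that the left side is at most $\varepsilon_k/2$ and the right side is at least $\|\widehat g_k\|_k-\varepsilon_k/2\ge\varepsilon_k/2$.

We also need a bound that holds off $\mathcal E_k$. For active $k$ we have $p_k\ge\kappa(J/n)^{1/2}$, so $\|g_k\|_\infty\le2JB/p_k\le nB$. Hence, always,
\begin{equation}\label{e:crude}
\|g_k\|_k\le nB,\qquad\|\Pi_k\psi_k-g_k\|_k\le2nB .
\end{equation}

\begin{lemma}\label{l:sep}
A set with at least seven cases and seven controls on each side of some threshold is interlaced. A set that is not interlaced becomes separated after deleting at most 13 records.
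\end{lemma}

\begin{proof}
For the first statement, remove the three lowest and three highest records on one side of the threshold. Both labels remain. Each side thus contains a pattern $*\,*\,*\,a\,(1-a)\,*\,*\,*$, and the set is interlaced.

For the second, if some label occurs at most six times, delete those records. Otherwise let $s$ be the lowest score at or below which both labels occur at least seven times. One label occurs exactly seven times there; delete those seven records. By the first statement, some label occurs at most six times above $s$; delete those records too. The label is now constant on each side of $s$.
\end{proof}

\begin{lemma}\label{l:active}
Let $\kappa$ be large enough. If $k$ is active, then $\{Z_1,\dots,Z_k\}$ contains two disjoint interlaced sets of size 13. Consequently,
\[
\Pr(k\text{ is active})\le n^{26}q^2 .
\]
\end{lemma}

\begin{proof}
Suppose that $k$ is active and there are no two such sets. Delete one interlaced set of size 13, if there is one, and apply Lemma \ref{l:sep}. This leaves a separated set $Q'$ after at most 26 deletions. Since $kp_k\ge\kappa k\eta_k\ge\kappa\ge52$, we have $p_{Q'}\ge p_k/2$. Also $d(Q_k,Q')\le26/k$.

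By Lemma \ref{l:if}(a,b), $|\phi_{Q_k}|\le CB/(kp_k^2)$ on $Q'$, and $|\phi_{Q_k}|\le B/p_k$ on the deleted records. Using $J/k\le\eta_k^2\le\eta_k$, we get
\[
\|\widehat g_k\|_k\le\|\widehat g_k\|_\infty\le2J\,Q_k|\phi_{Q_k}|\le\frac{CBJ}{kp_k^2}\le\frac{CB\eta_k}{p_k^2}<\varepsilon_k
\]
for large $\kappa$. This contradicts the activity of $k$.

Let $K$ be the number of interlaced 13-element subsets of the cohort, and let $\beta_r$ be the probability that $r$ specified records are all labeled. Then $\beta_{26}\le\beta_{13}^2$, so $\Pr(k\text{ is active})\le(K\beta_{13})^2$. Now $K\beta_{13}$ is the expected number of interlaced 13-element subsets of the labeled set. That number is at most $n^{13}$, and is zero unless $\{Z_1,\dots,Z_{n+1}\}$ is interlaced. Hence $K\beta_{13}\le n^{13}q$.
\end{proof}

From now on, fix $\kappa\ge\max(52,2C_0)$ so that Lemmas \ref{l:acc} and \ref{l:active} hold.

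\subsubsection*{Step D: Combining the two corrections}

\begin{proposition}\label{p:main}
Put $\Delta=B^2J\log^2n/(n^2p^4)$. Then:
\begin{enumerate}
\item[(a)] $\Var(T-\Gamma)\le\Var(T)+4B^2n^{-21}q$;
\item[(b)] $\Var(T-\Gamma)\le\Var(T-Q_nf+Pf)+C\Delta$ for every $f$ that is constant on bins;
\item[(c)] $\E\{\Gamma-(Q_n-P)\Pi\phi_P\}^2\le C\Delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By \eqref{e:var}, \eqref{e:noharm} and \eqref{e:crude},
\[
\Var(T-\Gamma)-\Var(T)\le4B^2\sum_{k<n}\Pr(\mathcal E_k^c,\ k\text{ is active}).
\]
By \eqref{e:good} and Lemma \ref{l:active}, each probability is at most both $n^{-70}$ and $n^{26}q^2$. It is therefore at most their geometric mean, $n^{-22}q$.

(b, c) By \eqref{e:gamma}, \eqref{e:lin} and \eqref{e:var}, it suffices to show that $\sum_k\E\xi_k\le Cn^2\Delta$, where
\[
\xi_k=\|\Pi_k\psi_k-g_k\|_k^2+\|g_k-\Pi\phi_P\|_k^2 .
\]
By \eqref{e:good} and \eqref{e:crude}, the events $\mathcal E_k^c$ contribute at most $CB^2/p^2$ to this sum.

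Suppose that $k\ge1$ and $\eta_k\le p/(2\kappa)$. On $\mathcal E_k$ we have $p_k\ge p/2\ge\kappa\eta_k$. Thus Lemma \ref{l:acc} applies, and $\|g_k-\widehat g_k\|_k\le\varepsilon_k$ by the definition of $g_k$. Hence $\xi_k\le C\varepsilon_k^2\le CB^2J\log n/(kp^4)$. These terms sum to at most $Cn^2\Delta$.

There are at most $CJ\log n/p^2$ other values of $k$. For each, \eqref{e:noharm} gives $\xi_k\le C(\|\psi_k\|_k^2+B^2/p^2)$ on $\mathcal E_k$. By Lemma \ref{l:mart}, these terms contribute at most $CB^2J\log n/p^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dom}]
All corrections have mean zero, which gives the first assertion of (a). They vanish unless both classes are labeled, so they also have mean zero given that event. Given positive class counts, the labeled cases and controls are independent simple random samples from their classes. Hence $\asup$, and so also $\asafe$, is unbiased given that both classes are labeled.

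For (b), there is nothing to prove if $n<12$ or $p=0$, since the corrections and $q$ are then zero. Otherwise put $\widehat a_\ell=\int e_\ell\,\rsup$ and $\widetilde a_\ell=\int e_\ell\,\rsafe$. Proposition \ref{p:main}(a) applies to each $\Gamma_\ell$, and holds trivially when $N<n$. Since
\begin{equation}\label{e:mix}
\asafe=\widetilde a_0=\frac1n(\asup-H)+\Big(1-\frac1n\Big)(\asup-\Gamma_0),
\end{equation}
convexity of the variance and Lemma \ref{l:hat} give
\[
\Var(\widetilde a_0)\le\Var(\widehat a_0)-n^{-13}q+4B_0^2n^{-21}q .
\]
For $1\le\ell<L$, the coefficient $\widetilde a_\ell$ is a convex combination of $\widehat a_\ell$ and $\widehat a_\ell-\Gamma_\ell$, so $\Var(\widetilde a_\ell)\le\Var(\widehat a_\ell)+4B_\ell^2n^{-21}q$. The other coefficients are unchanged. Finally,
\[
4n^{-21}\sum_{\ell<L}B_\ell^2\le100\,n^{-18}\le n^{-16},\qquad n^{-13}-n^{-16}\ge n^{-14}.
\]
This proves the inequality for the AUC. The inequality for the curve follows by Parseval's identity, as $(e_\ell)_{\ell\ge0}$ is an orthonormal basis of $L^2[0,1]$.
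\end{proof}

\begin{proof}[Proof of Corollary \ref{c:inad}]
Condition on the cohort. The two procedures have the same conditional mean, so the difference between their risks is the expected difference between their conditional variances. Theorem \ref{t:dom} gives both inequalities, with strictness if $\E q>0$.

If $0<\AUC<1$, the convex hulls of the supports of the two continuous class-conditional score distributions have a common interior point. Both classes have positive probability on each side of it. By Lemma \ref{l:sep}, 28 independent records are interlaced with positive probability. A union bound over subsets shows that the same is true of 13 independent records. Hence $\E q>0$ for $n\ge12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:oracle}]
By Lemmas \ref{l:hat} and \ref{l:mart}, $\Var(\asup-H)\le\Var(\asup)\le C/(np^2)$. Apply convexity to \eqref{e:mix} and use Proposition \ref{p:main}(b) with $w=e_0$.
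\end{proof}

\subsection{Proof of Theorem \ref{t:eff}}

We start from the classical expansion of the supervised estimator \cite{delong,hsieh},
\begin{equation}\label{e:sup}
\widehat\theta-\theta=Q_n\phi+o_p(n^{-1/2}).
\end{equation}
For the AUC, this is the projection of a two-sample U-statistic. For $\ROC(u_0)$, note that $V=\FPR(S)$ is uniform among controls and has distribution function $\ROC$ among cases. The estimator is the empirical distribution function of $V$ among cases, evaluated at a sample $u_0$-quantile of $V$ among controls. Thus \eqref{e:sup} follows under our local condition from the Bahadur representation of a uniform quantile and equicontinuity of the empirical process.

By \eqref{e:def},
\[
\widetilde\theta=\widehat\theta-\frac Hn-\Big(1-\frac1n\Big)\sum_{\ell<L}\alpha_\ell\Gamma_\ell,
\]
where $\alpha_\ell=I(\ell=0)$ for the AUC and $\alpha_\ell=(1-\ell/L)e_\ell(u_0)$ for $\ROC(u_0)$. Since $|H|\le1$ and $(Q_n-P)h=O_p(n^{-1/2})$, it suffices to prove
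\begin{equation}\label{e:goal}
\sum_{\ell<L}\alpha_\ell\Gamma_\ell=(Q_n-P)h+o_p(n^{-1/2}).
\end{equation}
Put $w_n=\sum_{\ell<L}\alpha_\ell e_\ell$.

\subsubsection*{Step 1: Convergence of the influence functions}

We show that $\phi_{w_n,P^*}\to\phi$ in $L^2(P^*)$. For the AUC the two functions are equal. For $\ROC(u_0)$,
\[
w_n(v)=\tfrac12\big[K_L\{\pi(v-u_0)\}+K_L\{\pi(v+u_0)\}\big],
\]
where $K_L(x)=1+2\sum_{\ell=1}^{L-1}(1-\ell/L)\cos\ell x$ is the Fej\'er kernel. Thus $w_n\ge0$, $\int_0^1w_n=1$, and $w_n\to0$ uniformly outside each neighborhood of $u_0$. It follows that $\int_x^1w_n\to I(x<u_0)$ for $x\ne u_0$, and that $\theta_{w_n}(P^*)\to\ROC(u_0)$. This gives convergence at every case with $\FPR(s)\ne u_0$.

The measure $w_n(v)\,d\ROC(v)$ has total mass tending to $\ROC'(u_0)$, and its mass outside any neighborhood of $u_0$ tends to zero. If $\FPR(s)\ne u_0$, then $I(s>x)=I_0(s)$ whenever $\FPR(x)$ is close enough to $u_0$. Hence
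\[
\int w_n\{\FPR(x)\}\{I(s>x)-\FPR(x)\}\,dP^{*(1)}(x)\to\ROC'(u_0)\{I_0(s)-u_0\},
\]
which gives convergence at the controls. The functions are uniformly bounded and $P^*\{\FPR(S)=u_0\}=0$, so dominated convergence applies.

\subsubsection*{Step 2: Convergence of the correction}

The function $\phi_{w,Q}$ is linear in $w$, and $\sum_{\ell<L}|\alpha_\ell|B_\ell\le CL^2$. Also $p\to\min(\mu,1-\mu)$ in probability. Applying Proposition \ref{p:main}(c) conditionally on the cohort gives
\[
\sum_{\ell<L}\alpha_\ell\Gamma_\ell=(Q_n-P)\Pi\phi_{w_n,P}+O_p\big(L^2J^{1/2}\log n/n\big),
\]
and the remainder is $o_p(n^{-1/2})$. For any $f$ determined by the cohort, the conditional second moment of $(Q_n-P)f$ is at most $Pf^2/n$. So \eqref{e:goal} follows if each term on the right of
\[
\Pi\phi_{w_n,P}-h=\Pi(\phi_{w_n,P}-\phi_{w_n,P^*})+\Pi(\phi_{w_n,P^*}-\phi)+\Pi(\phi-h)+(\Pi h-h)
\]
has $L^2(P)$ norm tending to zero in probability. Recall that $\Pi$ is an orthogonal projection in this space.

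The first term is uniformly $O_p(L^2M^{-1/2})$, by Lemma \ref{l:if}(b) and $d(P,P^*)=O_p(M^{-1/2})$. The second has expected squared norm at most $P^*(\phi_{w_n,P^*}-\phi)^2$, which tends to zero by Step 1. For the third, condition on the scores, which determine the bins. The values $\phi(Z_i)-h(S_i)$ are then independent and centered, so the expected squared norm is at most $J\|\phi\|_\infty^2/M\to0$.

For the fourth, fix $\delta>0$ and choose a step function $h_\delta$ of the score, with finitely many jumps, such that $P^*(h-h_\delta)^2<\delta$. Then $\Pi h_\delta=h_\delta$ outside a bounded number of bins, each of mass at most $2/J$. Hence
\[
\E\,P(\Pi h-h)^2\le2\delta+O(1/J).
\]
Since $J\to\infty$ and $\delta$ is arbitrary, \eqref{e:goal} follows. The normal limit follows from the central limit theorem, because $\phi-h$ and $h$ are bounded, centered and uncorrelated. \qed

\subsection{Proof of Theorem \ref{t:no}}

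We use a stepwise Bayes argument, as in \cite{meeden}, and an induction on the number of cases in the spirit of \cite{godambe}. Write $\widehat\theta=X/D$, where $X$ and $D$ are the numerator and denominator counts. Let $\nu$ be the law of the data and of any auxiliary randomization when $m\equiv1/2$. Every other law in the theorem has the bounded density
\[
2^n\prod_{i=1}^nm(S_i)^{Y_i}\{1-m(S_i)\}^{1-Y_i}
\]
with respect to $\nu$. The hypothesis implies $\widetilde\theta\in L^2(\nu)$, and it is enough to prove that $\widetilde\theta=\widehat\theta$ almost everywhere under $\nu$.

\subsubsection*{Step 1: A uniqueness property of proportions}

Let $\lambda$ be a measure with bounded density with respect to $\nu$, and suppose that
\[
R(t)=\int t^X(1-t)^{D-X}\{(\widetilde\theta-t)^2-(\widehat\theta-t)^2\}\,d\lambda\le0\qquad(0<t<1).
\]
We claim that $\widetilde\theta=\widehat\theta$ almost everywhere under $\lambda$. Since $R$ is a polynomial, the inequality extends to $t=0$ and $t=1$. Therefore
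\[
0\ge R(0)+R(1)=2\int_{D=0}(\widetilde\theta-\widehat\theta)^2d\lambda+\int_{D>0,\ X\in\{0,D\}}(\widetilde\theta-\widehat\theta)^2d\lambda .
\]
The two estimators thus agree outside $\{0<X<D\}$. The beta distribution with parameters $X$ and $D-X$ has mean $\widehat\theta$, so
\[
0\ge\int_0^1\frac{R(t)}{t(1-t)}\,dt=\int_{0<X<D}\frac{(X-1)!\,(D-X-1)!}{(D-1)!}\,(\widetilde\theta-\widehat\theta)^2d\lambda .
\]
This proves the claim.

\subsubsection*{Step 2: Choice of submodels}

For $\mathrm{PPV}(c)$, take $m=t$ above $c$ and $m=1/2$ elsewhere. For $\mathrm{NPV}(c)$, take $m=1-t$ at or below $c$ and $m=1/2$ elsewhere. For $\mu$, take $m\equiv t$. In each case $\theta=t$, and the difference in risks is $R(t)$ with $d\lambda=2^Dd\nu$. Step 1 applies.

For $\TPR(c)$, $D$ is the number of labeled cases. For small $\epsilon>0$, take
\[
m(s)=\frac{\epsilon t}{1-F(c)}\quad(s>c),\qquad m(s)=\frac{\epsilon(1-t)}{F(c)}\quad(s\le c).
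\]
Then $\mu=\epsilon$ and $\TPR(c)=t$. The density with respect to $\nu$ is, uniformly in the data,
\[
\epsilon^Dt^X(1-t)^{D-X}\,\omega\,\{1+O(\epsilon)\},\qquad\omega=2^n\{1-F(c)\}^{-X}F(c)^{-(D-X)}.
\]
Suppose that the estimators differ with positive $\nu$-probability, and let $d_0$ be the least integer with $\nu(\widetilde\theta\ne\widehat\theta,\ D=d_0)>0$. Divide the difference in risks by $\epsilon^{d_0}$ and let $\epsilon\to0$. Dominated convergence gives $R(t)\le0$ for all $t\in(0,1)$, with $d\lambda=\omega I(D=d_0)\,d\nu$. Step 1 now contradicts the choice of $d_0$. Interchanging cases and controls proves the result for $\FPR(c)$. \qed

\end{document}
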